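\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\mg}{\mathrm{mg}}
\newcommand{\ind}[1]{\mathbf{1}\big(#1\big)}

\title{Multiclass Boosting with Perfect Robust Training Accuracy\\ and Optimal Robust Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abernethy, Awasthi and Kale showed that a robust weak learner can be boosted to a plurality vote that withstands every perturbation of every training example. Such a vote can still be fooled on almost all unseen examples, even if the base class has VC dimension one. Under the same weak learning assumption, we show that the vote can be chosen to be perfectly robust on the training set and, with probability $1-\beta$, to have robust test error $O\big((d/\gamma^2+\ln(1/\beta))/m\big)$. Here $m$ is the sample size, $\gamma$ is the edge of the weak learner, and $d$ is the ordinary graph dimension of the base class. The bound does not depend on the number of labels, the input dimension or the perturbation sets, and it matches the lower bound for binary boosting with no adversary. Our booster gives each example a random inclusion probability, aggregates votes trained on the resulting subsamples, and restarts until the aggregate fits the whole training set. The analysis uses Brouwer's fixed point theorem and the area formula.
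\end{abstract}

\section{Introduction}

A classifier is adversarially robust on an example if no allowed perturbation of the input makes it predict a wrong label. Training one model to be robust on most of a data set is difficult, which makes it attractive to combine many models that are each only slightly robust. \citet{aak} put this idea on a formal footing for multiclass problems. Their main theorem states that if a training set $S$ admits a \emph{robust weak learner}, then some weighted plurality vote of base classifiers is robust on all of $S$.

That theorem concerns the training set only. Without an adversary, one passes to test error by a margin bound in terms of the VC dimension of the base class. With an adversary this step fails: the usual constructive form of the theorem can return a vote with the largest possible training margin and robust test error close to one (Proposition~\ref{prop:fail}). The known cure for such overfitting is to aggregate classifiers trained on subsamples \citep{montasser,hs}. But subsampling puts the training guarantee at risk. A vote may have margin only about $\gamma$ on the examples it was trained on, and margin $-1$ on an example that was left out. An average of such votes can therefore misclassify an example that is missing from just a $2\gamma$ fraction of the subsamples. We show that the two guarantees can nevertheless be had together, at no cost in sample complexity.

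\textbf{Perfect robust training accuracy with optimal robust test error.} Under the assumption of \citet{aak}, we construct a single unweighted plurality vote with robust margin at least $\gamma/4$ on every training example. With probability $1-\beta$, it has the same margin on all but a fraction
\[
\frac{Cd/\gamma^2+2\ln(1/\beta)}{m}
\]
of the population, where $C$ is a universal constant (Theorem~\ref{thm:main}). The perturbation sets and the number of labels are arbitrary. The rate cannot be improved by any learner (Proposition~\ref{prop:lower}).

\textbf{A fixed point method for generalization.} We prove that one can hide a random half of the sample, bag the other half with random inclusion probabilities, and still fit \emph{both} halves with probability at least $e^{-Cd/\gamma^2}$, however large the sample is (Lemma~\ref{lem:key}). The generalization bound follows in a few lines. The resulting booster makes $e^{O(d/\gamma^2)}\ln(mk)$ calls to the weak learner in expectation, where $k$ is the number of labels. If the training guarantee is dropped, a number of calls polynomial in $1/\gamma$ and the dual VC dimension gives the same test error up to a constant (Theorem~\ref{thm:fast}).

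\section{Related Work}

\citet{zhang} weakened the assumption of \citet{aak} by reweighting individual perturbations, which amounts to asking that a vote with positive robust margin exist. Their boosting guarantee also concerns the training set. Our Theorem~\ref{thm:general} applies whenever such a vote exists. \citet{blum} study a different problem, in which the base learner is accurate on clean inputs but robust on few of them.

\citet{mhs} showed that proper learning can fail in the robust setting, and that binary VC classes are robustly learnable with a sample size that may be exponential in $d$. The closest works to ours are those of \citet{montasser} and \citet{hs}, who reach the optimal rate $O((d+\ln(1/\beta))/m)$ by bagging robust empirical risk minimizers. This rate is for two labels and assumes that one member of the class is perfectly robust, which corresponds to $\gamma=1$. For two labels and smaller $\gamma$, one can apply their results to majorities of $T=\Theta(\gamma^{-2}\ln m)$ base classifiers. The standard bound $O(dT\ln T)$ on the VC dimension of that class then costs an extra factor $\ln m\,\ln T$, and the output is a majority of majorities that is not guaranteed to fit the sample. We use two ideas from these works: fixing one worst perturbation per example for the aggregate, and, following \citet{hs}, correlating the error on that perturbation with the omission of the example from the subsample.

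For binary boosting with no adversary, \citet{lr} obtained the optimal rate with a majority of majorities and proved the lower bound that we use. \citet{clz} refined the upper bound in that setting to a class-dependent one, which we do not attempt here. Boosters that always weight the whole sample are suboptimal even without an adversary \citep{hlr}. Our step from Lemma~\ref{lem:key} to test error is related to the analysis of stable and randomized compression schemes \citep{bhmz,clr}. The proof of the lemma counts fixed points in the manner of the Kac--Rice formula \citep{aw}; we know of no earlier use of this method for sample complexity bounds of this kind.

\section{Boosting framework}

Let $\X$ be an input space and $[k]$ the set of labels, $k\ge2$. The adversary may replace an input $x$ by any point of a nonempty set $U(x)\subseteq\X$. In \citet{aak}, $U(x)$ is the $\ell_p$ ball of radius $\delta$ around $x$. The training set $S=(e_1,\dots,e_m)$ consists of examples $e_i=(x_i,y_i)$.

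Let $H$ be a class of functions $\X\to[k]$. Its \emph{graph dimension} is the VC dimension of the family of sets $\{(z,y):h(z)=y\}$, $h\in H$. For $k=2$ this is the VC dimension of $H$. We assume it is at most $d$, where $d\ge1$. Let $d^*$ be the larger of $1$ and the dual VC dimension of the same family, so that $d^*<2^{d+1}$ \citep{assouad}. Neither number involves $U$.

A \emph{vote} is a finitely supported distribution $Q$ on $H$. It predicts the plurality label $h_Q^{\mathrm{am}}(z)=\arg\max_y\Pr_{h\sim Q}[h(z)=y]$. An \emph{attack} on an example $e=(x,y)$ is a triple $a=(z,y,y')$ with $z\in U(x)$ and $y'\ne y$. Define
\[
\mg(Q;a)=\Pr_{h\sim Q}[h(z)=y]-\Pr_{h\sim Q}[h(z)=y'],\qquad
\mg(Q;e)=\inf_{a\text{ attack on }e}\mg(Q;a).
\]
If the robust margin $\mg(Q;e)$ is positive, then $h_Q^{\mathrm{am}}(z)=y$ for all $z\in U(x)$. For a distribution $P$ on examples, let
\[
R(Q)=\Pr_{(x,y)\sim P}\big[\exists z\in U(x):h_Q^{\mathrm{am}}(z)\ne y\big],\qquad
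R_\tau(Q)=\Pr_{e\sim P}\big[\mg(Q;e)<\tau\big].
\]
Thus $R(Q)\le R_\tau(Q)$ for every $\tau>0$. As usual, we assume that these events and the given learning procedures are measurable. The letter $C$ denotes universal constants, which may change from line to line.

\subsection{Robust weak learning and the training set}

A \emph{procedure} $\alg$ maps each finitely supported distribution on triples $(x,y,y')$ to a member of $H$. It is fixed before the sample is drawn. The loss of \citet{aak} is
\[
\ell_U(h;x,y,y')=\ind{\exists z\in U(x):h(z)=y'}-\ind{\forall z\in U(x):h(z)=y}.
\]

\begin{definition}[Robust weak learner, \citealp{aak}]
Let $0<\gamma\le1$. A procedure $\alg$ is a $\gamma$-robust weak learner for $S$ if $\E_{(x,y,y')\sim D}\,\ell_U(\alg(D);x,y,y')\le-\gamma$ for every distribution $D$ on $\{(x_i,y_i,y'):i\in[m],\ y'\ne y_i\}$.
\end{definition}

We use the weak learner only to fit subsamples. A \emph{rule} is a map from finite sets of examples to votes, again fixed before the sample is drawn. For $A\subseteq[m]$, write $Q_A$ for its output on $\{e_i:i\in A\}$.

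\begin{definition}[$\rho$-fitting]
Let $0<\rho\le1$. A rule $\rho$-fits $S$ if $\mg(Q_A;e_i)\ge\rho$ for all $A\subseteq[m]$ and all $i\in A$.
\end{definition}

The next lemma is the standard constructive form of Theorem~1 of \citet{aak}.\footnote{Proofs are collected in Appendix~\ref{app:proofs}.}

\begin{lemma}\label{lem:hedge}
For every procedure $\alg$ and every $\gamma$, there is a rule that $(\gamma/2)$-fits every $S$ for which $\alg$ is a $\gamma$-robust weak learner. On $n\ge1$ examples it makes $\lceil8\gamma^{-2}\ln(nk)\rceil$ calls to $\alg$.
\end{lemma}

Running this rule on the whole sample gives no control of the test error. The following example is in the spirit of the lower bound for proper learning of \citet{mhs}.

\begin{proposition}\label{prop:fail}
Let $\X=\R$, $k=2$ and $U(x)=[x-\delta,x+\delta]$ with $\delta>0$. For every $m$ and every $\eta>0$ there are a class $H$ of VC dimension at most one, a distribution $P$, and a procedure $\alg$ that is a $1$-robust weak learner for every sample from $P$, with the following property. If each call to $\alg$ gives positive weight to all $m$ training examples, then every vote $Q$ over the returned hypotheses has $R(Q)\ge1-\eta$.
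\end{proposition}

\subsection{Optimal generalization in robust multiclass boosting}

We can now state our main result. Part (a) contains the conclusion of \citet{aak}, and part (b) holds for the same vote.

\begin{theorem}\label{thm:main}
For every procedure $\alg$ and every $\gamma\in(0,1]$ there is a randomized booster with the following properties.
\begin{enumerate}
\item[(a)] If $\alg$ is a $\gamma$-robust weak learner for $S$, the booster halts almost surely, after at most $e^{Cd/\gamma^2}\ln(mk)$ calls to $\alg$ in expectation. It returns an unweighted vote $Q$ of $O(d^*/\gamma^2)$ hypotheses with $\mg(Q;e_i)\ge\gamma/4$ for all $i\in[m]$.
\item[(b)] For every $P$ and $\beta\in(0,1)$, the following holds with probability at least $1-\beta$ over $S\sim P^m$ and the booster's randomness. If $\alg$ is a $\gamma$-robust weak learner for $S$, then
\[
R(Q)\le R_{\gamma/4}(Q)\le\frac{Cd/\gamma^2+2\ln(1/\beta)}{m}.
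\]
\end{enumerate}
\end{theorem}

The lower bound of \citet{lr} carries over to our setting.

\begin{proposition}\label{prop:lower}
Let $k\ge2$, let $U(x)$ be the $\ell_p$ ball of radius $\delta\ge0$ around $x$, let $2^{-d}<\gamma<1/80$, and let $\varepsilon,\beta$ be below a small universal constant. There is a class of graph dimension at most $d$ for which every learner needs $\Omega\big((d/\gamma^2+\ln(1/\beta))/\varepsilon\big)$ examples to guarantee robust error $\varepsilon$ with probability $1-\beta$ on all distributions whose samples admit a $\gamma$-robust weak learner.
\end{proposition}

In this range the sample complexity of robust multiclass boosting is therefore $\Theta\big((d/\gamma^2+\ln(1/\beta))/\varepsilon\big)$, whether or not the output must be a vote that is perfectly robust on the sample.

\subsection{Robust boosting via random inclusion probabilities}

For $q\in[0,1]^m$, write $A\sim q$ if $A\subseteq[m]$ contains each $i$ independently with probability $q_i$. Let $\bar Q_q=\E_{A\sim q}Q_A$ be the corresponding mixture of votes. Let $\nu$ be the probability distribution on $[0,1)$ with an atom of mass $1/2$ at $0$ and density
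\[
w(s)=c_0\,\big(s(1-s)\big)^{-23/24}
\]
on $(0,1)$, where $c_0$ is chosen so that $\int_0^1w=1/2$. Given a rule, a target margin $\tau$ and an ensemble size $N$, the booster repeats the following \emph{trial} independently until it accepts.
\begin{enumerate}
\item Draw $q\sim\nu^m$.
\item Independently for $j=1,\dots,N$, draw $A_j\sim q$ and then $h_j\sim Q_{A_j}$. Let $Q$ be the empirical distribution of $h_1,\dots,h_N$.
\item Accept and return $Q$ if $\mg(Q;e_i)\ge\tau$ for all $i\in[m]$.
\end{enumerate}
The last step requires evaluating the robust margin of an ensemble on the training set.

\begin{theorem}\label{thm:general}
Fix a rule and numbers $0<2\theta<\rho\le1$. Let $\tau=\rho-2\theta$ and $N\ge Cd^*/\theta^2$. If the rule $\rho$-fits $S$, each trial accepts with probability at least $e^{-Cd/\theta^2}$. Moreover, for every $P$ and $\beta\in(0,1)$, the output $Q$ on $S\sim P^m$ satisfies
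\[
\Pr\left[\text{the rule $\rho$-fits $S$ and }R_\tau(Q)>\frac{Cd/\theta^2+2\ln(1/\beta)}{m}\right]\le\beta .
\]
\end{theorem}

Consider a rule that returns a vote of robust margin at least $\rho$ on its input whenever one exists. It $\rho$-fits every $S$ on which some vote has margin $\rho$. Thus Theorem~\ref{thm:general} needs only the existence of a large-margin vote, as in \citet{zhang}.

An example with $q_i=0$ is never shown to the rule, so about half of the sample acts as a validation set in each trial. A vote with $R_\tau(Q)>\varepsilon$ is therefore produced and accepted with probability at most $e^{-\varepsilon m/2}$. The theorem follows once we know that acceptance itself is much more likely than this.

\begin{lemma}\label{lem:key}
If a rule $\rho$-fits $S$, then for every $\theta\in(0,1]$,
\[
\Pr_{q\sim\nu^m}\big[\mg(\bar Q_q;e_i)\ge\rho-\theta\text{ for all }i\in[m]\big]\ge e^{-Cd/\theta^2}.
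\]
\end{lemma}

To prove the lemma, we start from a draw of $\nu^m$ and give each example a random tolerance for loss of margin. Each example raises its own inclusion probability just enough to meet its tolerance. Raising one probability can harm other examples, but Brouwer's theorem provides a point where all are satisfied. We then use the area formula to show that the law of such a point has density at most $e^{Cd/\theta^2}$ with respect to $\nu^m$. The Jacobian in that formula is a matrix of correlations between margins and inclusion indicators, and the graph dimension controls its nuclear norm.

\subsection{Robust boosting with fewer calls}

The restarts are what make the booster expensive. If training errors are allowed, one of our lemmas combines with the scheme of \citet{hs} (bagging of prefixes, followed by validation) to give a cheaper booster.

\begin{theorem}\label{thm:fast}
Suppose that $\alg$ is almost surely a $\gamma$-robust weak learner for $S\sim P^m$, and let $\beta\in(0,1)$. With $O\big(d^*\gamma^{-4}\ln(mk)\ln(2/\beta)\big)$ calls to $\alg$, one can find an unweighted vote $Q$ such that $R(Q)\le C\big(d/\gamma^2+\ln(1/\beta)\big)/m$ with probability at least $1-\beta$.
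\end{theorem}

\section{Conclusion}

A robust weak learner can be boosted to a plurality vote that is perfectly robust on the training set and has the optimal worst-case test error. Compared with ordinary binary boosting, the adversary, the additional labels and the exact fit together cost only a constant factor in sample size. Our contribution is statistical: the constants are very large, and the bound on the number of trials is exponential in $d/\gamma^2$. We do not know whether both parts of Theorem~\ref{thm:main} can be achieved with the number of calls in Theorem~\ref{thm:fast}.

\appendix

\section{Proofs}\label{app:proofs}

We begin with Lemma~\ref{lem:hedge} and the two propositions.

\begin{proof}[Proof of Lemma~\ref{lem:hedge}]
On the empty set, return any fixed vote. On $n\ge1$ examples, run exponential weights for $T=\lceil8\gamma^{-2}\ln(nk)\rceil$ rounds over the at most $nk$ triples $(x,y,y')$. In round $t$, with current distribution $D_t$, let $h_t=\alg(D_t)$ and give each triple the gain $\ell_U(h_t;x,y,y')\in[-1,1]$. The regret is at most $\sqrt{2T\ln(nk)}\le\gamma T/2$ \citep[Theorem~2.2]{cbl}. If the examples come from a set for which $\alg$ is a $\gamma$-robust weak learner, every triple therefore satisfies $\frac1T\sum_t\ell_U(h_t;x,y,y')\le-\gamma/2$. For all $z\in U(x)$,
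\[
\ind{h_t(z)=y}-\ind{h_t(z)=y'}\ge-\ell_U(h_t;x,y,y').
\]
So the empirical distribution of $h_1,\dots,h_T$ has margin at least $\gamma/2$ on each of the $n$ examples.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Take an integer $L\ge m/\eta$ and let $P$ be uniform on the examples $(3\delta j,1)$, $j\in[L]$. Assign distinct numbers $z_B\in(0,\delta)$ to the subsets $B\subseteq[L]$. Let $h_B$ equal $2$ on $\{3\delta j+z_B:j\in[L]\setminus B\}$ and $1$ elsewhere. The sets $h_B^{-1}(2)$ are pairwise disjoint, so the class has VC dimension at most one. Let $\alg(D)=h_B$, where $B$ indexes the examples in the support of $D$. This hypothesis is robust exactly on the examples indexed by $B$, so the edge is $1$. Calls that weight the whole sample all return the same $h_B$, with $|B|\le m$. Its robust error is at least $1-m/L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
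For the stated parameters, Theorem~2 of \citet{lr} gives a finite domain, a binary class $H$ of VC dimension at most $d$, and a family of target concepts with two properties. First, for each target and each distribution, some $h\in H$ has error at most $1/2-\gamma$. Second, for a suitable distribution, learning the targets to error $\varepsilon$ with confidence $1-\beta$ requires $\Omega((d/\gamma^2+\ln(1/\beta))/\varepsilon)$ examples.

Place the domain points at pairwise distance more than $2\delta$ and use the labels $1$ and $2$. Extend each $h$ to be constant on the ball around each point and equal to $1$ elsewhere. The graph dimension is at most $d$. At the domain points, $\ell_U(h;x,y,y')\le2\cdot\ind{h(x)\ne y}-1$ for all $y'\ne y$, so minimizing the weighted error is a $\gamma$-robust weak learner. The robust error of any classifier is at least its ordinary error, so the lower bound applies.
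\end{proof}

Next we prepare for Lemma~\ref{lem:key} with four auxiliary lemmas. For $b\in\R^n$, we write $|b|$ for the Euclidean norm and $\|b\|_s=(\frac1n\sum_i|b_i|^s)^{1/s}$ for the \emph{normalized} norms. For a matrix $W$, the nuclear norm $\|W\|_*$ is the sum of its singular values. Equivalently, it is the maximum of $\sum_{i,l}O_{il}W_{il}$ over matrices $O$ of operator norm at most one.

The first lemma is an entropy bound for convex hulls, of the type proved by \citet{bp} with Maurey's sampling argument. We include a proof because we need the $4$-norm.

\begin{lemma}\label{lem:entropy}
For any attacks $a_1,\dots,a_n$ and any $u\in(0,2]$, the set of vectors $(\mg(Q;a_i))_{i\le n}$, over all votes $Q$, can be partitioned into at most $e^{Cd/u^2}$ parts of $\|\cdot\|_4$-diameter at most $u$.
\end{lemma}

\begin{proof}
Write $a_i=(z_i,y_i,y_i')$ and identify $h\in H$ with the vector $\big(\ind{h(z_i)=y_i}-\ind{h(z_i)=y_i'}\big)_{i\le n}$. This is a difference of two binary vectors, each from a family of VC dimension at most $d$. For $\eta\in(0,1]$, such a family has an $\eta$-cover in $\|\cdot\|_1$ by at most $e(d+1)(2e/\eta)^d$ of its members \citep{haussler}. For a difference of binary vectors, $\|\cdot\|_4^4=\|\cdot\|_1$. Hence for each $r\ge1$ there is a map $h\mapsto h^{(r)}$ with at most $e^{Cdr}$ values and $\|h-h^{(r)}\|_4\le2^{-r}$. Put $h^{(0)}=0$. The increment $b_r(h)=h^{(r)}-h^{(r-1)}$ takes at most $e^{Cdr}$ values and satisfies $\|b_r(h)\|_4\le3\cdot2^{-r}$.

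Fix an integer $r_0\ge1$ and a vote $Q$. For $1\le r\le r_0$, let $\hat b_r$ be the average of $b_r(h)$ over $T_r=2^{2r_0-r}$ independent draws $h\sim Q$. Expanding the fourth moment in each coordinate gives
\[
\E\,\|\hat b_r-\E_Qb_r\|_4^4\le C\,T_r^{-2}\,2^{-4r}.
\]
So some value of $\hat b_r$ is within $C2^{-r_0}2^{-r/2}$ of $\E_Qb_r$. For these values, $\sum_{r\le r_0}\hat b_r$ is within $C2^{-r_0}$ of $\E_Qh$, the margin vector of $Q$. Over all $Q$, the number of possible sums is at most $\exp(\sum_{r\le r_0}CdrT_r)\le\exp(Cd\,4^{r_0})$. Choosing $2^{-r_0}$ to be a sufficiently small constant multiple of $u$ gives a cover of radius $u/2$, and hence the partition.
\end{proof}

From here through the proof of Lemma~\ref{lem:key}, fix $S$, a rule that $\rho$-fits it, and $\theta\in(0,1]$. Define
\[
M=\frac d{\theta^2},\qquad
g_A(a)=\max\{0,\rho-\mg(Q_A;a)\},\qquad
\sigma_i(q)=\frac2\theta\max_{a\text{ attack on }e_i}\E_{A\sim q}\,g_A(a).
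\]
Note that $0\le g_A(a)\le2$, and that
\begin{equation}\label{eq:fit}
g_A(a)=0\quad\text{if $i\in A$ and $a$ is an attack on $e_i$.}
\end{equation}
The votes $Q_A$ involve finitely many hypotheses in total, so the vector $(g_A(a))_{A\subseteq[m]}$ takes finitely many values as $a$ varies. Thus $\sigma_i$ is a maximum of finitely many multilinear polynomials, and it is Lipschitz on $[0,1]^m$. By \eqref{eq:fit}, $\sigma_i(q)=0$ if $q_i=1$. Let
\[
G=\{q\in[0,1]^m:\sigma_i(q)\le2\text{ for all }i\}.
\]
Since $\mg(\bar Q_q;a)\ge\rho-\E_{A\sim q}\,g_A(a)$, every $q\in G$ satisfies $\mg(\bar Q_q;e_i)\ge\rho-\theta$ for all $i$. Finally, given $q$ and $A\sim q$, put
\[
\xi_l=\ind{l\in A}-q_l,\qquad v_l=\E\,\xi_l^2=q_l(1-q_l).
\]

The next lemma is the main estimate. The factor $v^{1/6}$ is what will make the Jacobian integrable near $q_l=0$ and $q_l=1$.

\begin{lemma}\label{lem:nuclear}
Fix $q\in[0,1]^m$, a set $I\subseteq[m]$ of size $n\ge1$, and attacks $(a_i)_{i\in I}$. Let $\lambda=\frac1n\sum_{i\in I}\E\,g_A(a_i)$. Let $v>0$, and let $L\subseteq I$ satisfy $v_l\le v$ for all $l\in L$. Then the matrix $W=\big(\E[g_A(a_i)\xi_l]\big)_{i\in I,\,l\in L}$ satisfies
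\[
\|W\|_*\le C\,n\,(\lambda d/n)^{1/3}\,v^{1/6}.
\]
\end{lemma}

\begin{proof}
Let $g=(g_A(a_i))_{i\in I}$. This random vector takes finitely many values, and $\E\|g\|_1=\lambda$. For some fixed matrix $O$ of operator norm at most one, $\|W\|_*=\E\langle g,\zeta\rangle$ with $\zeta=O(\xi_l)_{l\in L}$. We have $\E|\zeta|^2\le nv$. The $\xi_l$ are independent and centered, and each lies in an interval of length one. Hoeffding's inequality therefore gives $\Pr[|\langle b,\zeta\rangle|>s]\le2e^{-2s^2}$ for every unit vector $b$. Hence, for any fixed finite nonempty set $B$ of unit vectors,
\begin{equation}\label{eq:max}
\E\max_{b\in B}\langle b,\zeta\rangle^2\le C\ln(2|B|).
\end{equation}

Let $u_r=2^{1-r}$. Each coordinate of $g$ is a $1$-Lipschitz function of the corresponding margin. By Lemma~\ref{lem:entropy}, for each $r\ge1$ we can partition the possible values of $g$ into at most $e^{Cd/u_r^2}$ parts of $\|\cdot\|_4$-diameter at most $u_r$. In each part fix a member \emph{of smallest $1$-norm}, and let $\pi_r$ be the member fixed in the part containing $g$. Put $\pi_0=0$. Then $\|g-\pi_r\|_4\le u_r$ and $\|\pi_r\|_1\le\|g\|_1$ for all $r\ge0$.

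Let $\Delta$ be either $g-\pi_r$ or, for $r\ge1$, $\pi_r-\pi_{r-1}$. Then $\|\Delta\|_1\le2\|g\|_1$ and $\|\Delta\|_4\le3u_r$. H\"older's inequality gives $\|\Delta\|_2^2\le\|\Delta\|_1^{2/3}\|\Delta\|_4^{4/3}$, so by Jensen's inequality
\begin{equation}\label{eq:link}
\big(\E|\Delta|^2\big)^{1/2}\le C\sqrt n\,\lambda^{1/3}u_r^{2/3}.
\end{equation}
The vector $\pi_r-\pi_{r-1}$ takes at most $e^{Cd/u_r^2}$ values. Apply \eqref{eq:max} to the directions of the nonzero ones. With \eqref{eq:link} and Cauchy--Schwarz, this gives
\[
\E\langle\pi_r-\pi_{r-1},\zeta\rangle\le C\sqrt n\,\lambda^{1/3}u_r^{2/3}\cdot\frac{\sqrt d}{u_r}=C\sqrt{nd}\,\lambda^{1/3}u_r^{-1/3}.
\]
Using $\E|\zeta|^2\le nv$ instead of \eqref{eq:max} gives
\[
\E\langle g-\pi_r,\zeta\rangle\le Cn\sqrt v\,\lambda^{1/3}u_r^{2/3}.
\]
Let $u_*=\sqrt{d/(nv)}$ and let $r_0\ge0$ be the least integer with $u_{r_0}\le u_*$. Then $\sum_{r=1}^{r_0}u_r^{-1/3}\le Cu_*^{-1/3}$, because either the sum is empty or $u_{r_0}>u_*/2$. Writing $g=\sum_{r=1}^{r_0}(\pi_r-\pi_{r-1})+(g-\pi_{r_0})$, we obtain
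\[
\E\langle g,\zeta\rangle\le C\lambda^{1/3}\big(\sqrt{nd}\,u_*^{-1/3}+n\sqrt v\,u_*^{2/3}\big)=2C\,n\,(\lambda d/n)^{1/3}v^{1/6}.\qedhere
\]
\end{proof}

We apply this estimate twice. Bounding the trace shows that few examples lose much margin, unless their inclusion is nearly deterministic.

\begin{lemma}\label{lem:few}
For every $q\in[0,1]^m$,
\[
\sum_{i:\,\sigma_i(q)\ge1}v_i^3\le CM .
\]
\end{lemma}

\begin{proof}
For $v\in\{1,\frac12,\frac14,\dots\}$, let $I=\{i:\sigma_i(q)\ge1,\ v/2<v_i\le v\}$ and suppose $n=|I|\ge1$. Let $a_i$ attain the maximum in $\sigma_i(q)$, and apply Lemma~\ref{lem:nuclear} with $L=I$. Here $\lambda\ge\theta/2$. By \eqref{eq:fit}, $W_{ii}=-q_i\,\E\,g_A(a_i)$, and $q_i\ge v_i>v/2$. Therefore
\[
\frac{nv\lambda}2\le|\operatorname{tr}W|\le\|W\|_*\le Cn(\lambda d/n)^{1/3}v^{1/6}.
\]
This gives $n\le Cd\lambda^{-2}v^{-5/2}\le CMv^{-5/2}$. So $I$ contributes at most $CMv^{1/2}$ to the sum, and these bounds form a geometric series.
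\end{proof}

The second application bounds the determinant. For $K\subseteq[m]$, let $J_K(q)=(\partial\sigma_i/\partial q_l)_{i,l\in K}$. The empty determinant equals one.

\begin{lemma}\label{lem:det}
Let $q\in G$ and $K\subseteq[m]$. Suppose that for each $i\in K$ we have $0<q_i<1$ and $\sigma_i$ is differentiable at $q$ as a function of $(q_l)_{l\in K}$. Then
\[
|\det J_K(q)|\le e^{CM}\prod_{i\in K}v_i^{1/24}\,w(q_i).
\]
\end{lemma}

\begin{proof}
We may assume $n=|K|\ge1$. For $i\in K$, let $a_i$ attain the maximum in $\sigma_i(q)$. The function $q'\mapsto\sigma_i(q')-\frac2\theta\E_{A\sim q'}\,g_A(a_i)$ is nonnegative and vanishes at $q$, so its partial derivatives in the coordinates $K$ vanish there. Hence, for $i,l\in K$,
\[
\frac{\partial\sigma_i}{\partial q_l}
=\frac2\theta\Big(\E[g_A(a_i)\mid l\in A]-\E[g_A(a_i)\mid l\notin A]\Big)
=\frac2\theta\cdot\frac{W_{il}}{v_l},\qquad W_{il}=\E[g_A(a_i)\xi_l].
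\]
Let $\widetilde W_{il}=W_{il}\,v_l^{-1/12}$. Split the columns into the groups $L_r=\{l\in K:2^{-r-1}<v_l\le2^{-r}\}$, and apply Lemma~\ref{lem:nuclear} to each group with $I=K$. Since $q\in G$, we have $\lambda\le\theta$. The triangle inequality gives
\[
\|\widetilde W\|_*\le\sum_{r\ge0}2^{(r+1)/12}\cdot Cn(\theta d/n)^{1/3}\,2^{-r/6}\le Cn\theta\,(M/n)^{1/3}.
\]
By the AM--GM inequality for the singular values, $|\det\widetilde W|\le(\|\widetilde W\|_*/n)^n$. Also $v_l^{-11/12}=v_l^{1/24}w(q_l)/c_0$. Thus, for a universal constant $C_1$,
\[
|\det J_K(q)|=\Big(\frac2\theta\Big)^n|\det\widetilde W|\prod_{l\in K}v_l^{-11/12}
\le\Big(\frac{C_1M}n\Big)^{n/3}\prod_{l\in K}v_l^{1/24}w(q_l).
\]
Finally, $(C_1M/n)^{n/3}\le e^{C_1M/3}$ because $\ln s\le s$.
\end{proof}

We now restate and prove the key lemma.

\medskip\noindent{\bf Lemma~\ref{lem:key}.} {\em If a rule $\rho$-fits $S$ and $\theta\in(0,1]$, then with probability at least $e^{-Cd/\theta^2}$ over $q\sim\nu^m$, the vote $\bar Q_q$ has robust margin at least $\rho-\theta$ on every example of $S$.}

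\begin{proof}
It suffices to show $\nu^m(G)\ge e^{-CM}$. Let $F$ be the distribution function equal to $(s-1)^{72}$ for $s\in[1,2]$. Its density is $f(s)=72(s-1)^{71}$ on $[1,2]$ and zero elsewhere. Draw $q^0\sim\nu^m$ and, independently, i.i.d.\ tolerances $t_1,\dots,t_m$ with distribution function $F$.

\emph{Step 1: a fixed point exists.} Consider the map of the box $\prod_i[q_i^0,1]$ to itself whose $i$th coordinate is the point of $[q_i^0,1]$ nearest to $q_i+\sigma_i(q)-t_i$. It is continuous, so by Brouwer's theorem it has a fixed point $q$. No coordinate $q_i$ equals $1$. Indeed, since $q_i^0<1$, that would require $\sigma_i(q)\ge t_i\ge1$, whereas $q_i=1$ gives $\sigma_i(q)=0$. So for each $i$, either $q_i=q_i^0$ and $\sigma_i(q)\le t_i$, or $q_i^0<q_i<1$ and $\sigma_i(q)=t_i$.

For $K\subseteq[m]$, let $E_K$ be the event that there is a $q_K\in(0,1)^K$ for which $q=(q_K,q^0_{K^c})$ satisfies
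\[
\sigma_i(q)=t_i\ \ (i\in K),\qquad\sigma_i(q)\le t_i\ \ (i\notin K).
\]
These events are semialgebraic in $(q^0,t)$, hence measurable. One of them always occurs, so $\sum_K\Pr[E_K]\ge1$.

\emph{Step 2: the probability of $E_K$.} The area formula \citep[Section~3.3]{eg} implies that
\[
\int_{\Psi(\Omega)}\varphi\le\int_\Omega(\varphi\circ\Psi)\,|\det D\Psi|
\]
for a Lipschitz map $\Psi:(0,1)^K\to\R^K$, a Borel set $\Omega\subseteq(0,1)^K$ and a Borel function $\varphi\ge0$. The derivative exists almost everywhere. Let $K\ne\emptyset$ and condition on $q^0_{K^c}$ and $t_{K^c}$. With $q=(q_K,q^0_{K^c})$, take
\[
\Psi(q_K)=(\sigma_i(q))_{i\in K},\qquad\Omega=\{q_K:\sigma_i(q)\le t_i\text{ for all }i\notin K\},
\]
and let $\varphi$ be the density of $t_K$. The event $E_K$ says exactly that $t_K\in\Psi(\Omega)$. Applying the inequality and then averaging over $t_{K^c}$ and $q^0_{K^c}$ gives
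\[
\Pr[E_K]\le\E_{q^0_{K^c}}\int_{(0,1)^K}|\det J_K(q)|\prod_{i\in K}f(\sigma_i(q))\prod_{i\notin K}\big(1-F(\sigma_i(q))\big)\,dq_K .
\]
The integrand vanishes unless $q\in G$, so Lemma~\ref{lem:det} applies. The measure $w(s)\,ds$ is the restriction of $\nu$ to $(0,1)$, and hence
\begin{equation}\label{eq:EK}
\Pr[E_K]\le e^{CM}\,\E_{q\sim\nu^m}\Big[\ind{q\in G}\prod_{i\in K}v_i^{1/24}f(\sigma_i(q))\prod_{i\notin K}\big(1-F(\sigma_i(q))\big)\Big].
\end{equation}
For $K=\emptyset$, \eqref{eq:EK} holds directly from the definition of $E_\emptyset$.

\emph{Step 3: summing over $K$.} Adding \eqref{eq:EK} over all $K$ yields
\begin{equation}\label{eq:product}
1\le e^{CM}\,\E_{q\sim\nu^m}\Big[\ind{q\in G}\prod_{i=1}^m\Big(1-F(\sigma_i(q))+v_i^{1/24}f(\sigma_i(q))\Big)\Big].
\end{equation}
Let $q\in G$. If $\sigma_i(q)<1$, the $i$th factor equals $1$. Otherwise put $s=\sigma_i(q)-1\in[0,1]$ and $b=72v_i^{1/24}$. The factor equals $1+s^{71}(b-s)$. This is at most $1$ if $s\ge b$, and at most $1+b^{72}=1+72^{72}v_i^3$ if $s<b$. By Lemma~\ref{lem:few}, the product in \eqref{eq:product} is at most
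\[
\exp\Big(72^{72}\sum_{i:\,\sigma_i(q)\ge1}v_i^3\Big)\le e^{CM}.
\]
Hence $1\le e^{CM}\nu^m(G)$.
\end{proof}

To pass from $\bar Q_q$ to a small ensemble we use uniform convergence in the dual class, as in \citet{my}. The sets $\{h:h(z)=y\}$ form a family of VC dimension at most $d^*$. So for $N\ge Cd^*/\theta^2$ independent draws from any vote $\bar Q$, with probability at least $1/2$ the empirical frequencies of all these sets are within $\theta/2$ of their probabilities \citep{talagrand}. On that event the empirical distribution $Q$ satisfies
\begin{equation}\label{eq:sparse}
|\mg(Q;a)-\mg(\bar Q;a)|\le\theta\quad\text{for all attacks }a.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Given $S$ and $q$, the hypotheses $h_1,\dots,h_N$ are independent draws from $\bar Q_q$. Suppose the rule $\rho$-fits $S$. By Lemma~\ref{lem:key} and \eqref{eq:sparse}, a trial accepts with probability at least $\frac12e^{-Cd/\theta^2}\ge e^{-C_2d/\theta^2}$, for a universal constant $C_2$. This proves the first claim.

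Let $\varepsilon=\big(2C_2d/\theta^2+2\ln(1/\beta)\big)/m$. We may assume $\varepsilon<1$. Consider a single trial on $S\sim P^m$, and let $\mathcal B$ be the event that it accepts a vote with $R_\tau(Q)>\varepsilon$. Condition on $q$, on the examples $e_i$ with $q_i>0$, and on the draws in the second step of the trial. This determines $Q$. The $Z=|\{i:q_i=0\}|$ other examples are still independent with law $P$, and acceptance requires margin at least $\tau$ on each of them. Since $Z$ is binomial with parameters $m$ and $1/2$,
\[
\Pr[\mathcal B]\le\E(1-\varepsilon)^Z=(1-\varepsilon/2)^m\le e^{-\varepsilon m/2}.
\]
For each $S$ that the rule $\rho$-fits, the booster's output has the law of a single trial conditioned on acceptance. The probability in the theorem is therefore
\[
\E_S\Big[\ind{\text{the rule $\rho$-fits }S}\,\frac{\Pr[\mathcal B\mid S]}{\Pr[\text{accept}\mid S]}\Big]\le e^{C_2d/\theta^2}e^{-\varepsilon m/2}=\beta.\qedhere
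\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:general} to the rule of Lemma~\ref{lem:hedge} with $\rho=\gamma/2$, $\theta=\gamma/8$ and $N=\lceil Cd^*/\theta^2\rceil$. Then $\tau=\gamma/4$, which gives the training and test guarantees. The expected number of trials is at most $e^{Cd/\gamma^2}$. Each trial makes at most $N\lceil8\gamma^{-2}\ln(mk)\rceil$ calls to $\alg$. Since $d^*<2^{d+1}$, the expected total is at most $e^{Cd/\gamma^2}\ln(mk)$ after enlarging $C$.
\end{proof}

Finally we prove Theorem~\ref{thm:fast}. The forward and backward martingale argument below is due to \citet{acsz}.

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
We may assume $m\ge3$. Use the rule of Lemma~\ref{lem:hedge}, and set $\rho=\gamma/2$, $\theta=\gamma/8$, $M=d/\theta^2$ and $n=\lfloor m/3\rfloor$. For $n\le t<2n$, define
\[
B_t=2^{-t}\sum_{A\subseteq[t]}Q_A,\qquad r_t=R_{\rho-\theta}(B_t),\qquad Y_t=\ind{\mg(B_t;e_{t+1})<\rho-\theta}.
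\]
The vote $B_t$ is a symmetric function of $e_1,\dots,e_t$.

Consider the sample $e_1,\dots,e_{t+1}$ with all $q_i=1/2$. If the average of $Q_A$ over $A\subseteq[t+1]\setminus\{i\}$ has margin less than $\rho-\theta$ on $e_i$, then some attack $a$ on $e_i$ has $\E[g_A(a)\mid i\notin A]>\theta$. This implies $\sigma_i(q)>1$. By Lemma~\ref{lem:few} there are at most $CM$ such indices $i$. Now condition on the multiset $\{e_1,\dots,e_{t+1}\}$ and on all later examples. This determines $Y_s$ for $s>t$, and by exchangeability $Y_t=1$ has conditional probability at most $CM/n$. Applying this for $t=n,\dots,2n-1$ in turn gives $\E\exp(\sum_tY_t)\le e^{CM}$.

In the other direction, $\E[e^{-Y_t}\mid e_1,\dots,e_t]=1-(1-e^{-1})r_t\le e^{-r_t/2}$, so $\E\exp\big(\sum_t(r_t/2-Y_t)\big)\le1$. Cauchy--Schwarz now gives $\E\exp(\sum_tr_t/4)\le e^{CM}$. By Markov's inequality, with probability at least $1-\beta/3$ the average of the $r_t$ is at most $\varepsilon/2$, where $\varepsilon=C(M+\ln(3/\beta))/n$. On this event, $r_t\le\varepsilon$ for at least half of the $t$.

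Form a candidate by choosing $t$ uniformly and taking the empirical distribution of $N=\lceil Cd^*/\theta^2\rceil$ draws from $B_t$. Each draw takes one run of the rule. Since $\rho-2\theta>0$, on the event above \eqref{eq:sparse} shows that the candidate has $R(Q)\le\varepsilon$ with probability at least $1/4$. Among $J=\lceil4\ln(3/\beta)\rceil$ independent candidates, one has this property except with probability $\beta/3$. Return the candidate with the fewest robust errors on $e_{2n+1},\dots,e_{3n}$. By the multiplicative Chernoff bounds and a union bound, except with a further probability $\beta/3$ its robust error is at most
\[
C\Big(\varepsilon+\frac{\ln(3J/\beta)}n\Big)\le C\,\frac{d/\gamma^2+\ln(1/\beta)}m .
\]
The number of calls to $\alg$ is at most $JN\lceil8\gamma^{-2}\ln(mk)\rceil$.
\end{proof}

\end{document}
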